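\documentclass[aps,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\adj}{\operatorname{adj}}

\begin{document}

\title{Dirac Spectra at Several Chemical Potentials and the Baryon Number Dirac Spectrum in the Unquenched Gaussian Two-Matrix Model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Akemann, Osborn, Splittorff and Verbaarschot found that the microscopic Dirac spectral density at nonzero chemical potential factorizes into a bosonic and a fermionic partition function. Their result concerns a single Dirac operator whose chemical potential is shared, up to a sign, by all quarks. We remove both restrictions in the same model, the complex Gaussian chiral two-matrix model. We obtain the joint correlation functions of any number of Dirac spectra, each at its own complex chemical potential, and of spectra of the baryon number Dirac operator at nonzero mass and off the imaginary axis. The dynamical quarks have arbitrary complex masses and chemical potentials, provided that their partition function does not vanish. Zero modes and points that coincide up to a symmetry are excluded. The answer is a bosonic and a fermionic integral coupled by one explicit determinant. It is derived at finite matrix size without replicas, and its microscopic limit is proved. As an application we reduce the quenched density of the baryon number Dirac operator at positive mass to a single integral of Bessel functions.
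\end{abstract}

\maketitle

\section{Introduction}

The quark determinant of QCD can be viewed as a function of the mass or of the chemical potential. Its zeros in the mass form the Dirac spectrum and determine the chiral condensate. Its zeros in the chemical potential form, up to a sign, the spectrum of the baryon number Dirac operator $\gamma_0(D+m)$ and determine the baryon density. Both spectra are sections of one random complex curve, $\det(D+\lambda\gamma_0+z)=0$. In the microscopic domain this curve is described by chiral random matrix theory. In this paper we compute the joint statistics of any number of its sections in the two-matrix model of Osborn \cite{O}.

A single section at fixed real chemical potential is well understood. The quenched density was found in \cite{SV} and the unquenched correlation functions in \cite{O}. Using the replica limit of the Toda lattice equation, Akemann, Osborn, Splittorff and Verbaarschot \cite{AOSV} showed that
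\begin{equation}\label{old}
\rho(z)\ \propto\ |z|^2\prod_{f=1}^{N_f}(m_f^2-z^2)\ Z_B(z)\ \frac{Z_{N_f+2}}{Z_{N_f}} .
\end{equation}
Here $Z_B$ is the partition function of a conjugate pair of bosonic quarks, and $Z_{N_f+2}$ contains a conjugate pair of fermionic quarks besides the $N_f$ dynamical ones. They also allowed dynamical quarks with the opposite chemical potential. Osborn \cite{Opq} later obtained partially quenched correlations, in which the valence chemical potential differs from the dynamical one and may be complex.

Less is known about several sections. Correlations between two Dirac operators with imaginary chemical potentials were computed in \cite{DHSST,ADOS}. Basile and Akemann \cite{BA} expressed the generating functions for any number of real or of imaginary chemical potentials as supergroup integrals. They noted that in the imaginary case the correlation functions were known only for two values. For the Ginibre ensemble, the two-point function at two values of a parameter was found recently in \cite{FL,F26}.

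The section at fixed mass was studied by Ipsen and Splittorff \cite{IS}. They obtained its density at mean field level. Lacking an eigenvalue representation, they computed the microscopic density only for massless quarks, in the one-matrix model of \cite{S}.

Our main result, Eq.~(\ref{main}), extends (\ref{old}) to the $k$-point function of $k$ sections of either kind. The dynamical masses and chemical potentials are arbitrary, as long as $Z_{N_f}\neq0$. The formula holds away from zero modes and from points that coincide up to a symmetry. For sections at fixed mass we require a nonzero mass and stay off the imaginary axis. The bosonic and fermionic integrals of (\ref{old}) survive, and the polynomial $|z|^2\prod_f(m_f^2-z^2)$ is replaced by a derivative of a determinant that couples them. No Grassmann variables or regulators remain.

To our knowledge the result is new for the baryon number Dirac operator at nonzero mass, for two or more valence chemical potentials with different values of $|\re\lambda|$, and for three or more imaginary ones. The case of one valence chemical potential is not claimed as new. We include it to show how (\ref{old}) arises. All statements are about the Gaussian model, and its relation to QCD is the usual physical one, which we do not prove.

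We count zeros together with their eigenvectors. For non-Hermitian matrices this Kac--Rice approach was developed by Fyodorov \cite{F25}, and a two-eigenvalue version for the Ginibre ensemble, with Cuppone, is announced in \cite{F26}. It is related to the partial Schur decomposition \cite{EKS}, which was combined with Grassmann integration in \cite{F18}. What makes it work here is that the eigenvalue equations express the first rows and columns of one random matrix through those of the other. The remaining average is Gaussian, and it only shifts the mass matrix of a fermionic partition function.

The model and its correlation functions are defined in section \ref{sec:model}. In section \ref{sec:bos} we derive the bosonic integral and in section \ref{sec:fer} the fermionic one. The microscopic limit is taken in section \ref{sec:lim}, and examples are worked out in section \ref{sec:ex}. Two technical steps are proved in the appendices.

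\section{Random matrix model and correlation functions}\label{sec:model}

Let $\nu\geq0$ be the topological charge, and let $\Phi,\Psi$ be complex $(N+\nu)\times N$ matrices with probability density proportional to $\exp(-\|\Phi\|^2/N-\|\Psi\|^2)$, where $\|X\|^2=\Tr X^\dagger X$. Averages are denoted by $\langle\cdot\rangle$. For $\mu\in\mathbb C$ the Dirac operator is the matrix of size $d=2N+\nu$
\begin{equation}
D(\mu)=\begin{pmatrix}0&A(\mu)\\ B(\mu)&0\end{pmatrix},\qquad
A(\mu)=i\Phi+\mu\Psi,\qquad B(\mu)=i\Phi^\dagger+\mu\Psi^\dagger .
\end{equation}
This is $N$ times the operator of \cite{O,AOSV} at chemical potential $\mu/\sqrt N$. The microscopic limit is therefore $N\to\infty$ with all other parameters fixed. Physical units are restored by $2m\to m\Sigma V$ and $2\mu^2\to\mu^2F_\pi^2V$. From the block structure and from $D(\lambda)^\dagger=-D(-\lambda^*)$ we have
\begin{equation}\label{sym}
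\det(z\pm D(\lambda))=z^\nu\det(z^2-B(\lambda)A(\lambda)),\qquad
\det(D(\lambda)+z)^*=\det(D(-\lambda^*)+z^*).
\end{equation}

We consider $k$ spectra. The $j$th is the set of zeros of $\chi_j(t_j)=\det(D(\lambda_j)+z_j)$ and is of one of two types.
\begin{itemize}
\item \emph{Dirac type:} $\lambda_j\in\mathbb C$ is fixed and $t_j=z_j$.
\item \emph{Baryon type:} $z_j\in\mathbb C\setminus\{0\}$ is fixed and $t_j=\lambda_j$.
\end{itemize}
For dynamical quarks with complex masses $m_f$ and chemical potentials $\mu_f$, the correlation function is the complex measure
\begin{equation}
\rho_{k,N}(t)=\frac1{\langle F\rangle}\Big\langle F\prod_{j=1}^k\ \sum_{\zeta:\,\chi_j(\zeta)=0}\delta^2(t_j-\zeta)\Big\rangle,\qquad
F=\prod_{f=1}^{N_f}\det(D(\mu_f)+m_f).
\end{equation}
We study it on the open set $\mathcal A$ of all $t\in\mathbb C^k$ such that $z_j\neq0$ for every $j$, $\re\lambda_j\neq0$ for every $j$ of baryon type, and
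\begin{equation}\label{adm}
(z_j^2,\lambda_j)\neq(z_i^2,\lambda_i),\qquad (z_j^2,\lambda_j)\neq(z_i^{*2},-\lambda_i^*)\qquad(i\neq j).
\end{equation}
Condition (\ref{adm}) removes the self-correlations that follow from (\ref{sym}). For a real nonzero mass the condition $\re\lambda_j\neq0$ removes no zeros, because $D(\lambda)$ is anti-Hermitian for imaginary $\lambda$.

We will need $n=N_f+2k$ flavors. The $2k$ auxiliary ones are eventually evaluated at
\begin{equation}\label{aux}
(m_{N_f+j},\mu_{N_f+j})=(z_j,\lambda_j),\qquad (m_{N_f+k+j},\mu_{N_f+k+j})=(z_j^*,-\lambda_j^*).
\end{equation}
Put $\nabla_j=\partial_{m_{N_f+j}}\partial_{m_{N_f+k+j}}$ for Dirac type and $\nabla_j=-\partial_{\mu_{N_f+j}}\partial_{\mu_{N_f+k+j}}$ for baryon type. Let $\nabla$ denote $\prod_j\nabla_j$ followed by evaluation at (\ref{aux}). By (\ref{sym}),
\begin{equation}\label{nabla}
F\prod_{j=1}^k|\chi_j'(t_j)|^2=\nabla\prod_{f=1}^n\det(D(\mu_f)+m_f).
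\end{equation}
In matrix formulas we write $z=\diag(z_j)$, $\lambda=\diag(\lambda_j)$, $M=\diag(m_f)$ and $\mu=\diag(\mu_f)$. Measures on matrix spaces are flat in the independent real and imaginary parts, except for $dU$, which is the normalized Haar measure.

\section{Correlation functions from eigenvectors}\label{sec:bos}

From now on $N\geq3k^2$, and we put $N'=N-k$.

\subsection{Counting the zeros}

Let $w_j=(u_j,v_j)\in\mathbb C^{N+\nu}\oplus\mathbb C^N$ be a nonzero solution of $(z_j-D(\lambda_j))w_j=0$. In terms of the matrices $u=(u_1,\dots,u_k)$ and $v=(v_1,\dots,v_k)$, these equations read $E=0$, where
\begin{equation}
E=\big(i\Phi v+\Psi v\lambda-uz,\ \ i\Phi^\dagger u+\Psi^\dagger u\lambda-vz\big).
\end{equation}
In Appendix \ref{app:gen} we show that almost surely, for every $k$-tuple of zeros in $\mathcal A$, the zeros are simple, $u$ and $v$ have rank $k$, and the first component of each $v_j$ is nonzero. We set these components equal to one. The zeros are then in bijection with the solutions $s=(t,w)$ of $E=0$ for which $u$ and $v$ have rank $k$. There are $kd$ holomorphic equations for $kd$ unknowns.

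To find the Jacobian, let $T(t_j)=z_j-D(\lambda_j)$, and let $e_1,\dots,e_d$ be the standard basis, ordered so that $e_1$ belongs to the fixed component. Then $\chi_j=\pm\det(Tw_j,Te_2,\dots,Te_d)$. Where $Tw_j=0$, differentiation gives $\chi_j'=\pm\det(T'w_j,Te_2,\dots,Te_d)$. This is the complex Jacobian of $(t_j,w_j)\mapsto Tw_j$. The real Jacobian of $s\mapsto E$ is therefore $\prod_j|\chi_j'|^2$.

Write $\omega=(\Phi,\Psi)$. In the next subsection we solve $E=0$ with nonvanishing Jacobians. This shows that $(\omega,s)\mapsto E$ is a submersion on the relevant part of its zero set, so that $\delta(E)\,d\omega\,ds$ is a well defined measure there. Since $d\omega\wedge dE=\det(\partial_sE)\,d\omega\wedge ds$ in real coordinates, the area formula \cite{Fed} for the projection onto $\omega$ reads
\[
\int d\omega\sum_{s:\,E=0}h(\omega,s)=\int d\omega\,ds\ \delta(E)\,|\det\partial_sE|\,h(\omega,s).
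\]
It holds for nonnegative $h$, and hence whenever the left side converges absolutely. We take for $h$ the Gaussian density times $F$ times a bounded function of $t$. Absolute convergence holds because $F$ is a polynomial and the number of zeros is bounded.

Finally we change the normalization of the eigenvectors. Insert $1=\int d^2c\,(\pi|c|^2)^{-1}\delta(|c|^2\|v_j\|^2-1)$ and take $cw_j\in\mathbb C^d$ as the new variable. The measure gives a factor $|c|^{-2(d-1)}$ and $\delta(E)$ gives $|c|^{2d}$, so all powers of $|c|$ cancel. Thus, on $\mathcal A$,
\begin{equation}\label{KR}
\langle F\rangle\rho_{k,N}(t)=\pi^{-k}\int du\,dv\prod_j\delta(\|v_j\|^2-1)\ \Big\langle\delta(E)\,F\prod_j|\chi_j'|^2\Big\rangle .
\end{equation}

\subsection{Reduction to Gram matrices}

Let $G=u^\dagger u$ and $H=v^\dagger v$. By the unitary invariance of the ensemble we may take $u=\binom{\alpha}{0}$ and $v=\binom{\beta}{0}$, with any $k\times k$ matrices such that $\alpha^\dagger\alpha=G$ and $\beta^\dagger\beta=H$. Define
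\begin{equation}\label{PQ}
P=\beta\lambda\beta^{-1},\qquad Q=\alpha\lambda\alpha^{-1},\qquad X=\alpha z\beta^{-1},\qquad Y=\beta z\alpha^{-1}.
\end{equation}
Split $\Phi=\left(\begin{smallmatrix}\Phi_0&\Phi_{01}\\ \Phi_{10}&\Phi'\end{smallmatrix}\right)$ with $\Phi_0$ of size $k\times k$, and split $\Psi$ in the same way. Then $E=0$ becomes
\begin{equation}\label{solve}
i\Phi_{10}=-\Psi_{10}P,\qquad i\Phi_{01}^\dagger=-\Psi_{01}^\dagger Q,\qquad
i\Phi_0=X-\Psi_0P,\qquad i\Phi_0^\dagger=Y-\Psi_0^\dagger Q .
\end{equation}
Integration over $\Phi_{10}$ and $\Phi_{01}$ removes the first two delta functions and gives the factor $(\det H)^{-N'-\nu}(\det G)^{-N'}$. The $N'+\nu$ columns of $\Psi_{10}^\dagger$ and the $N'$ columns of $\Psi_{01}$ are then independent centered complex Gaussian vectors. Their covariances are, respectively,
\begin{equation}\label{cov}
C_P=(1+PP^\dagger/N)^{-1},\qquad C_Q=(1+QQ^\dagger/N)^{-1}.
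\end{equation}
We denote by $\langle\cdot\rangle_*$ the normalized average over these vectors and over $\Phi',\Psi'$, whose distribution is unchanged.

For the corner we use the variables $\Theta=\alpha^\dagger\Phi_0\beta$ and
\begin{equation}\label{Xi}
\Xi=\alpha^\dagger\Psi_0\beta ,
\end{equation}
for which $d\Phi_0\,d\Psi_0=(\det G\det H)^{-2k}d\Theta\,d\Xi$. Multiplying the two corner components of $E$ from the left by $\alpha^\dagger$ and $\beta^\dagger$ gives a further factor $(\det G\det H)^k$. After we take the adjoint of the second equation, they read
\[
i\Theta+\Xi\lambda=Gz,\qquad -i\Theta+\lambda^\dagger\Xi=z^\dagger H .
\]
The integral over $\Theta$ leaves the delta function of their sum. Lastly, the complex Wishart formula replaces the flat measure on $L\times k$ matrices with Gram matrix $G$ by
\[
\frac{\pi^{Lk-k(k-1)/2}}{\prod_{j=1}^k(L-j)!}\,(\det G)^{L-k}\,dG .
\]
We use it with $L=N+\nu$ for $u$ and $L=N$ for $v$. The powers of $\det G$ and $\det H$ that depend on $N$ cancel, and we are left with the measure
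\begin{equation}\label{Omega}
d\Omega=\pi^{-k^2}\,\frac{(\det G)^{\nu-k}}{(\det H)^{\nu+k}}\ 
\delta\big(\lambda^\dagger\Xi+\Xi\lambda-Gz-z^\dagger H\big)\prod_j\delta(H_{jj}-1)\ dG\,dH\,d\Xi
\end{equation}
on positive definite $G,H$ and complex $\Xi$. The Gaussian normalizations of $\Psi_0$ and of the $k(d-k)$ eliminated entries of $\Phi$ are $\pi^{-k^2}$ and $(\pi N)^{-k(d-k)}$. Collecting the factors and using (\ref{nabla}), we obtain
\begin{align}
\langle F\rangle\rho_{k,N}(t)&=\frac{N^{-k(d-k)}}{\prod_{j=1}^k(N+\nu-j)!\,(N-j)!}\int d\Omega\ W_N\ \nabla\Big\langle\prod_{f=1}^n\det(D(\mu_f)+m_f)\Big\rangle_*,\label{bos}\\
W_N&=e^{-\|\Psi_0\|^2-\|\Phi_0\|^2/N}\,(\det C_P)^{N'+\nu}(\det C_Q)^{N'} .\label{WN}
\end{align}

It remains to resolve the matrix delta function in (\ref{Omega}). For $i<j$, its $(i,j)$ and $(j,i)$ entries impose
\begin{equation}\label{off}
(\lambda_i^*+\lambda_j)\,\Xi_{ij}=z_jG_{ij}+z_i^*H_{ij},\qquad
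(\lambda_i^*+\lambda_j)\,\Xi_{ji}^*=z_i^*G_{ij}+z_jH_{ij}.
\end{equation}
Solving for $\Xi_{ij},\Xi_{ji}$ gives the factor $|\lambda_i^*+\lambda_j|^{-4}$, and solving for $G_{ij},H_{ij}$ gives $|z_j^2-z_i^{*2}|^{-2}$. By (\ref{adm}) at least one of the two is possible. If $\re\lambda_j\neq0$, the $(j,j)$ entry fixes $\Xi_{jj}$ and gives $(2\re\lambda_j)^{-2}$. Otherwise $j$ is of Dirac type, and this entry gives
\begin{equation}\label{imag}
\delta^2(G_{jj}z_j+z_j^*)=\frac{\delta(\re z_j)\,\delta(G_{jj}-1)}{2|z_j|}.
\end{equation}
This establishes the submersion property used above.

\section{Fermionic generating functions}\label{sec:fer}

\subsection{Partition function with mass matrices}

We first recall a representation of the fermionic partition function, which is the fermionic case of the superbosonization formula in \cite{BA}. We derive it because we need the constant. Take matrices of size $(L+\nu)\times L$, with the variances $N$ and $1$ as before, and Grassmann vectors $\psi_f,\phi_f$ of lengths $L+\nu$ and $L$. For $n\times n$ matrices $M_1,M_2$ let
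\[
\mathcal Z=\Big\langle\int d(\bar\psi,\psi,\bar\phi,\phi)\ e^{\sum_f[\bar\psi_fA(\mu_f)\phi_f+\bar\phi_fB(\mu_f)\psi_f]+\sum_{f,f'}[(M_1)_{ff'}\bar\psi_f\psi_{f'}+(M_2)_{ff'}\bar\phi_f\phi_{f'}]}\Big\rangle .
\]
For $M_1=M_2=M$ this is the average of $\prod_f\det(D(\mu_f)+m_f)$. The Gaussian average produces the term $\sum_{f,f'}(N-\mu_f\mu_{f'})(\bar\psi_f\psi_{f'})(\bar\phi_{f'}\phi_f)$ in the exponent. Hence
\begin{equation}\label{heat}
\mathcal Z=\exp\Big(\sum_{f,f'}(N-\mu_f\mu_{f'})\frac{\partial}{\partial(M_1)_{ff'}}\frac{\partial}{\partial(M_2)_{f'f}}\Big)(\det M_1)^{L+\nu}(\det M_2)^L .
\end{equation}
For an integer $p\geq0$,
\begin{equation}
\int_{U(n)}dU\,(\det U)^p\,e^{\Tr M_1U^\dagger}=(\det M_1)^p\prod_{l=0}^{n-1}\frac{l!}{(p+l)!}.
\end{equation}
Indeed, in the expansion of $e^{\Tr X}$ the coefficient of a Schur function is the inverse product of its hook lengths \cite{Mac}, and orthogonality selects the rectangular partition $(p^n)$. We insert this with $p=L+\nu$. The operator in (\ref{heat}) then shifts $M_2$ to $M_2+NU^\dagger-\mu U^\dagger\mu$. Therefore $\mathcal Z=c_{L,n}Z_n^{(L)}(M_1,M_2)$, with
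\begin{align}
Z_n^{(L)}(M_1,M_2)&=\int_{U(n)}dU\,(\det U)^\nu\,e^{\Tr M_1U^\dagger}\det\Big(1+\frac{M_2U-\mu U^\dagger\mu U}{N}\Big)^{L},\label{ZL}\\
c_{L,n}&=N^{nL}\prod_{l=0}^{n-1}\frac{(L+\nu+l)!}{l!}.
\end{align}
In particular $\langle F\rangle=c_{N,N_f}Z_{N_f}^{(N)}$, where $Z_{N_f}^{(N)}$ is evaluated with the dynamical masses and chemical potentials.

\subsection{The average at fixed eigenvectors}

By (\ref{solve}), the blocks of the Dirac operator of flavor $f$ are
\[
A(\mu_f)=\begin{pmatrix}A_f&(\mu_f+Q^\dagger)\Psi_{01}\\ \Psi_{10}(\mu_f-P)&A'(\mu_f)\end{pmatrix},\qquad
B(\mu_f)=\begin{pmatrix}B_f&(\mu_f+P^\dagger)\Psi_{10}^\dagger\\ \Psi_{01}^\dagger(\mu_f-Q)&B'(\mu_f)\end{pmatrix}.
\]
Here $A',B'$ are built from $\Phi',\Psi'$, and
\begin{equation}\label{Af}
A_f=X+\Psi_0(\mu_f-P),\qquad B_f=Y+\Psi_0^\dagger(\mu_f-Q).
\end{equation}
Split the two Grassmann vectors of flavor $f$ into $(\xi_f,\psi_f)$ and $(\eta_f,\phi_f)$, where $\xi_f$ and $\eta_f$ have length $k$. The matrix $\Psi_{01}$ enters the exponent only through
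\[
\sum_f\big[\bar\xi_f(\mu_f+Q^\dagger)\Psi_{01}\phi_f+\bar\phi_f\Psi_{01}^\dagger(\mu_f-Q)\xi_f\big].
\]
Averaging with the covariance (\ref{cov}) replaces this by $-\sum_{f,f'}(\bar\xi_fR^Q_{ff'}\xi_{f'})(\bar\phi_{f'}\phi_f)$. In the same way $\Psi_{10}$ gives $-\sum_{f,f'}(\bar\eta_fR^P_{ff'}\eta_{f'})(\bar\psi_{f'}\psi_f)$. The $k\times k$ matrices in these terms are
\[
R^Q_{ff'}=(\mu_f+Q^\dagger)\,C_Q\,(\mu_{f'}-Q),\qquad R^P_{ff'}=(\mu_f+P^\dagger)\,C_P\,(\mu_{f'}-P).
\]
Both terms are shifts of the mass matrices. The integral over $\psi,\phi,\Phi',\Psi'$ is thus the polynomial $\mathcal Z$ with $L=N'$, evaluated at
\[
(M_1)_{f'f}=m_f\delta_{ff'}-\bar\eta_fR^P_{ff'}\eta_{f'},\qquad
(M_2)_{f'f}=m_f\delta_{ff'}-\bar\xi_fR^Q_{ff'}\xi_{f'} .
\]
By Taylor's formula the shift is the exponential of a first order differential operator. The integral over $\xi,\eta$ is then Gaussian and gives $\det K_N$, where $K_N$ consists of the $2k\times2k$ blocks
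\begin{equation}
(K_N)_{ff'}=\delta_{ff'}\begin{pmatrix}m_f&A_f\\ B_f&m_f\end{pmatrix}
-\begin{pmatrix}R^Q_{ff'}\,\partial/\partial(M_2)_{f'f}&0\\0&R^P_{ff'}\,\partial/\partial(M_1)_{f'f}\end{pmatrix}.
\end{equation}
The entries commute, so $\det K_N$ is a differential operator in $M_1,M_2$ with constant coefficients. Substitution in (\ref{bos}) gives the exact formula
\begin{equation}\label{finite}
\rho_{k,N}(t)=\frac{\kappa_N}{Z_{N_f}^{(N)}}\int d\Omega\ W_N\ \nabla\Big[\det K_N\ Z_n^{(N')}(M_1,M_2)\Big]_{M_1=M_2=M}.
\end{equation}
The constant $\kappa_N$ is the prefactor of (\ref{bos}) times $c_{N',n}/c_{N,N_f}$. With $\sigma=\nu+N_f+k$ it equals
\begin{equation}
\kappa_N=\kappa\prod_{j=1}^k\frac{(N-j+\sigma)!}{(N-j)!\,N^\sigma},\qquad \kappa=\prod_{l=N_f}^{n-1}\frac1{l!}.
\end{equation}

\section{The microscopic limit}\label{sec:lim}

As $N\to\infty$ we have $\kappa_N\to\kappa$. At fixed $G,H,\Xi$ the covariances (\ref{cov}) tend to the identity and $W_N\to e^{-S_B}$, with
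\begin{equation}
S_B=\|\Psi_0\|^2+\|P\|^2+\|Q\|^2
=\Tr\big(G^{-1}\Xi H^{-1}\Xi^\dagger+H^{-1}\lambda^\dagger H\lambda+G^{-1}\lambda^\dagger G\lambda\big).
\end{equation}
The last factor in (\ref{ZL}) tends to $\exp\Tr(M_2U-\mu U^\dagger\mu U)$, locally uniformly in $M_2$ and $\mu$. The integral is an entire function, so its derivatives converge as well. At $M_1=M_2=M$ the limit is
\begin{equation}
Z_n=\int_{U(n)}dU\,(\det U)^\nu e^{S_F},\qquad S_F=\Tr M(U+U^\dagger)-\Tr\mu U\mu U^\dagger,\qquad Z_0=1 .
\end{equation}
Up to the factor $e^{-\Tr\mu^2}$, this is the static partition function of the chiral Lagrangian. In the limit the derivatives in $K_N$ become matrix elements of $U$ and $U^\dagger$, and $K_N$ becomes
\begin{equation}\label{K}
K_{ff'}=\delta_{ff'}\begin{pmatrix}m_f&A_f\\ B_f&m_f\end{pmatrix}
-\begin{pmatrix}U_{ff'}(\mu_f+Q^\dagger)(\mu_{f'}-Q)&0\\0&(U^\dagger)_{ff'}(\mu_f+P^\dagger)(\mu_{f'}-P)\end{pmatrix}.
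\end{equation}
Its ingredients are given by (\ref{PQ}), (\ref{Xi}) and (\ref{Af}). A different choice of $\alpha,\beta$ conjugates $K$ by a unitary matrix and leaves $\det K$ unchanged. In Appendix \ref{app:bound} we show that the limit may be taken under the integral over $\Omega$.

All derivatives in $\nabla$ must act on $\det K$. Indeed, if $(m_f,\mu_f)=(z_j,\lambda_j)$, the vector $(\alpha e_j,-\beta e_j)$ placed in flavor $f$ is a right null vector of $K$. If $(m_f,\mu_f)=(z_j^*,-\lambda_j^*)$, then $(\alpha e_j,\beta e_j)^\dagger$ is a left null vector, as follows from $A_f=i\Phi_0+\mu_f\Psi_0$, $B_f=i\Phi_0^\dagger+\mu_f\Psi_0^\dagger$ and (\ref{solve}). Both statements hold for all values of the other flavor parameters. A term in which one of the $2k$ derivatives misses $\det K$ therefore vanishes. We have arrived at the central result of this paper.

\medskip
\noindent\textbf{Theorem.} \emph{Fix $k\geq1$, $N_f\geq0$, $\nu\geq0$, complex dynamical masses and chemical potentials, and $k$ spectra of Dirac or baryon type. If $N\geq3k^2$ and $\langle F\rangle\neq0$, then (\ref{finite}) holds as an identity of measures on $\mathcal A$. If $Z_{N_f}\neq0$, its right side converges as $N\to\infty$, locally uniformly on $\mathcal A$, to}
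\begin{equation}\label{main}
\boxed{\ \rho_k(t)=\frac{\kappa}{Z_{N_f}}\int d\Omega\ e^{-S_B}\int_{U(N_f+2k)}dU\,(\det U)^\nu\,e^{S_F}\ \nabla\det K\ }
\end{equation}
\emph{with $S_F$ evaluated at (\ref{aux}). The integral converges absolutely. For each spectrum of Dirac type with $\re\lambda_j=0$, both expressions contain the factor $\delta(\re z_j)$ of (\ref{imag}), and convergence refers to the coefficient of these factors.}
\medskip

As a check, (\ref{main}) is invariant under a common imaginary shift of all chemical potentials, as expected from the chiral Lagrangian. The shift leaves $d\Omega$ and $K$ unchanged, and the change of $S_F$ cancels against those of $S_B$ and $Z_{N_f}$.

\section{Results and explicit examples}\label{sec:ex}

\subsection{One valence chemical potential and factorization}

Let all spectra be of Dirac type with the same real $\lambda_j=\lambda\neq0$. Then $P=Q=\lambda$ and $\Psi_0=(X+Y^\dagger)/2\lambda$. Choose $\alpha=T_1\diag(\sqrt{p_j})$ and $\beta=T_2\diag(\sqrt{q_j})$, where $T_1,T_2$ are upper triangular with unit diagonal. Then $(\det G)^{-k}dG=dT_1\prod_jdp_j/p_j$, because both sides are right Haar measures on the triangular group and they agree at the identity. The same holds for $H$.

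The matrices $X,Y$ are now upper triangular, with $X_{jj}=z_j\sqrt{g_j}$, $Y_{jj}=z_j/\sqrt{g_j}$ and $g_j=p_j/q_j$. At fixed $g_j$, the integral of $\delta(H_{jj}-1)\,dq_j/q_j$ is one. For $i<j$,
\[
X_{ij}=X_{jj}(T_1)_{ij}-X_{ii}(T_2)_{ij}+\dots,\qquad Y_{ij}=Y_{jj}(T_2)_{ij}-Y_{ii}(T_1)_{ij}+\dots,
\]
where the dots contain only entries closer to the diagonal. We can therefore take $X_{ij},Y_{ij}$ as variables, at the cost of a factor $|\Delta|^{-2}$, where $\Delta=\prod_{i<j}(z_j^2-z_i^2)$. It follows that $d\Omega\,e^{-S_B}$ is $|\Delta|^{-2}\prod_jZ_B(z_j)$ times a probability measure, with
\begin{equation}
Z_B(z)=\frac{e^{-2\lambda^2}}{2\pi\lambda^2}\,K_\nu\Big(\frac{|z|^2}{2\lambda^2}\Big)\,e^{-(z^2+z^{*2})/4\lambda^2}.
\end{equation}
This is the bosonic factor in (\ref{old}). Under the probability measure, whose expectation we denote by $\mathbb E$, all variables are independent. The $X_{ij},Y_{ij}$ with $i<j$ are complex Gaussians of variance $4\lambda^2$, and $g_j$ has a density proportional to $g^{\nu-1}\exp[-|z_j|^2(g+1/g)/4\lambda^2]$.

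The second term of (\ref{K}) is now proportional to $(\mu_f+\lambda)(\mu_{f'}-\lambda)$. It vanishes in the block column of a flavor with chemical potential $\lambda$, and in the block row of a flavor with chemical potential $-\lambda$. Such flavors factor out of $\det K$ and give $\prod_j(m_f^2-z_j^2)$ and $\prod_j(m_f^2-z_j^{*2})$, respectively. This applies to all auxiliary flavors. If $K_{\rm sea}$ is the part of $K$ with $f,f'\leq N_f$, we find
\begin{equation}
\rho_k=\frac{\kappa\,|\Delta|^2}{Z_{N_f}}\prod_{j=1}^k4|z_j|^2Z_B(z_j)\int_{U(n)}dU\,(\det U)^\nu e^{S_F}\ \mathbb E\det K_{\rm sea}.
\end{equation}
If all $\mu_f=\lambda$, the integral is $\prod_{f,j}(m_f^2-z_j^2)\,Z_{N_f+2k}$. For $k=1$ this is (\ref{old}). Conjugate dynamical quarks replace $z_j$ by $z_j^*$ in their factors.

For other chemical potentials the product form can fail. For $k=N_f=1$, put $b_\pm=(\lambda\pm\mu_1)/2\lambda$ and $r=\mu_1^2-\lambda^2$. Then $A_1=b_+X-b_-Y^*$ and $B_1=b_+Y-b_-X^*$, so that
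\[
\mathbb E\det K_{\rm sea}=(m_1-rU_{11})(m_1-rU_{11}^*)-b_+^2z^2-b_-^2z^{*2}+b_+b_-|z|^2\,\frac{K_{\nu+1}+K_{\nu-1}}{K_\nu},
\]
with the Bessel functions evaluated at $|z|^2/2\lambda^2$. Take $\nu=0$ and real $m_1,\mu_1$, so that $Z_3>0$ at $z=0$. As $z\to0$, the function $|z|^2K_1/K_0$ behaves like a constant times $1/\log|z|$, and all other terms are real analytic. In this case $\rho_1/(|z|^2Z_B)$ is real analytic at the origin, as it is in (\ref{old}), if and only if $\mu_1=\pm\lambda$.

\subsection{The baryon number Dirac spectrum}

Take one spectrum of baryon type with mass $z=m>0$. Put $a=\re\lambda\neq0$, $G=g$, $c=(g+1/g)/2$ and $x=m^2/2a^2$. Then
\[
P=Q=\lambda,\qquad X=m\sqrt g,\qquad Y=m/\sqrt g,\qquad \Psi_0=(X+Y)/2a,
\]
and the density for any number of flavors is
\begin{equation}\label{baryon}
\rho_1(\lambda)=\frac{e^{-2|\lambda|^2}}{4\pi a^2\,N_f!\,(N_f+1)!\,Z_{N_f}}\int_0^\infty dg\,g^{\nu-1}e^{-x(1+c)}\int_{U(N_f+2)}dU\,(\det U)^\nu e^{S_F}\,\nabla\det K .
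\end{equation}

We evaluate this for $N_f=0$. Write $U_{11}=ye^{i\theta_1}$ and $U_{22}=ye^{i\theta_2}$. The variables $y^2\in[0,1]$, $\theta_1$ and $\theta_2$ are independent and uniform. Moreover $\det U=e^{i(\theta_1+\theta_2)}$, $U_{12}U_{21}=-(1-y^2)\det U$, and
\[
S_F=2my(\cos\theta_1+\cos\theta_2)-4a^2y^2+2|\lambda|^2 .
\]
Put $\mu_1=\lambda+\epsilon_1$, $\mu_2=-\lambda^*+\epsilon_2$ and $\ell_i=4ay\cos\theta_i+m(1+c)/a$. To leading order in $\epsilon_1,\epsilon_2$, the $2\times2$ blocks of $K$ satisfy
\begin{gather*}
\det K_{11}=-\epsilon_1m\ell_1,\qquad \det K_{22}=\epsilon_2m\ell_2,\\
K_{12}=4a^2\diag(U_{12},U_{21}^*),\qquad K_{21}=-\epsilon_1\epsilon_2\diag(U_{21},U_{12}^*),\\
\adj K_{11}=m\begin{pmatrix}1&-\sqrt g\\-1/\sqrt g&1\end{pmatrix},\qquad
\adj K_{22}=m\begin{pmatrix}1&1/\sqrt g\\ \sqrt g&1\end{pmatrix}.
\end{gather*}
To first order in $K_{21}$ we have $\det K=\det K_{11}\det K_{22}-\Tr(\adj K_{22}\,K_{21}\,\adj K_{11}\,K_{12})$. Hence
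\[
\nabla\det K=m^2\big[\ell_1\ell_2+8a^2(1-y^2)\big(c+\cos(\theta_1+\theta_2)\big)\big].
\]
The angular integrals give the Bessel functions $I_\nu$, $I_\nu'$ and $I_{\nu\pm1}$ at the argument $2my$. With $\mathcal K(x)=e^{-x}K_\nu(x)$, the integral over $g$ replaces $(1+c)^l$ by $2(-1)^l\mathcal K^{(l)}(x)$. The quenched density is thus
\begin{align}
\rho_1(\lambda)=\frac{2x}{\pi}\int_0^1dy\,y\,e^{-4a^2y^2}\Big\{&2x\,\mathcal K''I_\nu^2-8\,\mathcal K'\big[myI_\nu I_\nu'+a^2(1-y^2)I_\nu^2\big]\nonumber\\
&+4a^2\mathcal K\big[4y^2I_\nu'^{\,2}+(1-y^2)(I_{\nu+1}^2+I_{\nu-1}^2-2I_\nu^2)\big]\Big\}.\label{quenched}
\end{align}

This formula connects the two regimes treated in \cite{IS}. For $\nu=0$ and $m\to0$ we have $x\mathcal K\to0$, $x\mathcal K'\to-1$ and $x^2\mathcal K''\to1$. The density becomes flat,
\[
\rho_1\to\frac2\pi\int_0^1ds\,e^{-4a^2s}\,[1+4a^2(1-s)]=\frac2\pi ,
\]
which is twice the Ginibre density.

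For the thermodynamic limit put $m=2a^2\tau$, and let $|a|\to\infty$ with $\tau$ in a compact subset of $(0,\infty)$. Then $\mathcal K^{(l)}\sim(-2)^l\sqrt{\pi/2x}\,e^{-2x}$. The region $y<\tau/2$ gives an exponentially small contribution, because the $I$-Bessel functions are bounded by $e^{2my}$. In the remaining region each of them equals $e^{2my}(4\pi my)^{-1/2}(1+o(1))$, uniformly in $y$. Therefore
\begin{align}
\rho_1(\lambda)&=\frac{4|a|}{\pi^{3/2}}\int_0^1dy\,(1+\tau^2+2\tau y)\,e^{-4a^2(y-\tau)^2}+o(1)\nonumber\\
&=\frac{1+3\tau^2}{\pi}\,\operatorname{erfc}\big(2|a|(\tau-1)\big)+o(1).
\end{align}
In physical units $\tau=m_\pi^2/4(\re\lambda)^2$. For fixed $\tau\neq1$ this proves, within the model, the mean field density obtained in \cite{IS} by the replica trick, including the gap $|\re\lambda|<m_\pi/2$. It also gives the profile of the density at the edge of the gap.

\subsection{Several valence chemical potentials}

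Suppose that $\lambda_i^*+\lambda_j\neq0$ for all $i,j$, as is the case for any set of positive chemical potentials. Then $\Xi$ is eliminated completely, and (\ref{main}) holds with
\[
\Xi_{ij}=\frac{z_jG_{ij}+z_i^*H_{ij}}{\lambda_i^*+\lambda_j},\qquad
d\Omega=\frac{(\det G)^{\nu-k}(\det H)^{-\nu-k}}{\pi^{k^2}\prod_{i,j}|\lambda_i^*+\lambda_j|^2}\prod_j\delta(H_{jj}-1)\,dG\,dH .
\]

If the spectra are of Dirac type with distinct imaginary $\lambda_j$, the same expression for $\Xi_{ij}$ holds for $i\neq j$. The diagonal entries of $\Xi$ remain integration variables, and by (\ref{imag}) both $G$ and $H$ have unit diagonal. This gives the correlations of any number of anti-Hermitian Dirac operators. For $k=1$ and $N_f=0$ we find
\[
\rho_1(z)=\delta(\re z)\ 4|z|\int_0^1dy\,y\,J_\nu(2|z|y)^2,
\]
which is the Bessel density of \cite{VZ} in our units.

\section{Conclusions}

We have computed the joint microscopic correlations of the zeros of the quark determinant, in the mass and in the chemical potential, for the unquenched Gaussian two-matrix model. The result holds on the set $\mathcal A$ whenever the dynamical partition function is nonzero. The bosonic variables are the Gram matrices of the two chiral components of the eigenvectors. They couple to the fermionic Goldstone field through the products $(\mu_f+Q^\dagger)(\mu_{f'}-Q)$ and $(\mu_f+P^\dagger)(\mu_{f'}-P)$. When there is one real valence chemical potential and all quarks share it up to a sign, this coupling is triangular and drops out of the determinant. This explains the factorization found in \cite{AOSV} without a continuation in the number of replicas.

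We do not know whether (\ref{main}) has a determinantal form for general chemical potentials. We have also not studied the thermodynamic limit of the unquenched density (\ref{baryon}), where strong oscillations are expected \cite{IS}, or the ensembles with real and quaternion entries.

\appendix

\section{General position of the eigenvectors}\label{app:gen}

For Dirac type, $\det(z^2-BA)$ has $2N$ simple zeros in $z$ when $\Psi=0$ and $\Phi$ has distinct nonzero singular values. For baryon type it has degree at most $2N$ in $\lambda$, and it has $2N$ simple zeros when $\Phi=0$ and $\Psi$ has distinct nonzero singular values. In both cases the discriminant is a nonzero polynomial in the real and imaginary parts of the matrix entries. The zeros are thus almost surely simple, and the kernels are one-dimensional.

Since $Av_j=z_ju_j$, $Bu_j=z_jv_j$ and $z_j\neq0$, both $u_j$ and $v_j$ are nonzero. Multiplying $\Phi$ and $\Psi$ from the right by an independent Haar unitary matrix preserves their distribution and rotates the finitely many vectors $v_j$. Their first components are therefore almost surely nonzero.

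Now suppose that $u$ or $v$ has rank less than $k$ at some $t\in\mathcal A$. Let $r\leq k$ be the least index for which $u_1,\dots,u_r$ or $v_1,\dots,v_r$ are dependent. We claim that the vectors $(v_j,\lambda_jv_j)$, $j\leq r$, are independent. Let $\sum_jc_jv_j=\sum_jc_j\lambda_jv_j=0$ with $c\neq0$. The relations among $v_1,\dots,v_r$ form a space of dimension at most one, so all $\lambda_j$ with $c_j\neq0$ are equal. The corresponding $v_j$ are then eigenvectors of one matrix $BA$, and their eigenvalues $z_j^2$ are distinct by (\ref{adm}). They are thus independent, which is a contradiction. The same argument with $AB$ applies to the vectors $(u_j,\lambda_ju_j)$.

Fix data $(t_j,\mathbb Cw_j)_{j\leq r}$ with these properties. Project the equations $(i\Phi+\lambda_j\Psi)v_j=z_ju_j$ onto the orthogonal complement of $u_1,\dots,u_r$. By the claim, this gives at least $r(N+\nu-r)$ independent complex conditions on $(\Phi,\Psi)$. The equations $(i\Phi^\dagger+\lambda_j\Psi^\dagger)u_j=z_jv_j$, projected onto the complement of $v_1,\dots,v_r$, give at least $r(N-r)$ more, because they involve a different block of the matrices.

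On the other hand, $u_r$ or $v_r$ lies in the span of its predecessors. The data therefore range over a semialgebraic set of real dimension at most $2[rd-(N-r+1)]$. By the dimension theory of semialgebraic sets \cite{BCR}, the exceptional matrices form a set of real codimension at least
\[
2\big[r(d-2r)-rd+N-r+1\big]=2(N-2r^2-r+1).
\]
This is positive for $N\geq3k^2$, so the set has measure zero.

\section{Interchange of the limit and the bosonic integral}\label{app:bound}

Let $t$ range over a compact subset of $\mathcal A$, and remove the factors $\delta(\re z_j)$ from $d\Omega$. Constants $C$ may depend on this set and on the fixed parameters, but not on $N$ or on the integration variables. Put $\Lambda=1+\|P\|+\|Q\|+\|\Psi_0\|$. We first bound all variables by powers of $\Lambda$.

The constraint in (\ref{Omega}) is equivalent to $X+Y^\dagger=\Psi_0P+Q^\dagger\Psi_0$. Since $YX=\beta z^2\beta^{-1}$,
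\[
\|X\|^2+\|Y\|^2=\|X+Y^\dagger\|^2-2\re\sum_jz_j^2\leq C\Lambda^4 .
\]
By (\ref{solve}) also $\|\Phi_0\|\leq C\Lambda^2$.

The matrices $P$ and $YX$ are both diagonalized by $\beta$. By (\ref{adm}), for each $i\neq j$ one of $|\lambda_j-\lambda_i|$ and $|z_j^2-z_i^2|$ is at least $1/C$. The projector $\Pi_j=\beta e_je_j^T\beta^{-1}$ is the product over $i\neq j$ of the corresponding factors
\[
\frac{P-\lambda_i}{\lambda_j-\lambda_i}\qquad\text{or}\qquad\frac{YX-z_i^2}{z_j^2-z_i^2}.
\]
As $H_{jj}=1$, we get $(H^{-1})_{jj}=\|\Pi_j\|^2\leq C\Lambda^C$. This bounds $\beta^{-1}$, and $\|\beta\|^2=k$. From $\alpha=X\beta z^{-1}$ and $\alpha^{-1}=z^{-1}\beta^{-1}Y$ we conclude that $G^{\pm1}$, $H^{\pm1}$ and $\Xi$ have norm at most $C\Lambda^C$.

The delta functions in (\ref{Omega}) can be resolved as in (\ref{off}) and (\ref{imag}) with Jacobian factors at most $C$. What remains is Lebesgue measure in the free entries of $G,H,\Xi$, multiplied by powers of $\det G$ and $\det H$. Hence
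\begin{equation}\label{vol}
\Omega(\Lambda\leq R)\leq CR^C\qquad(R\geq1).
\end{equation}

The coefficients of $\det K_N$ are polynomials in the flavor parameters and in the entries of $X,Y,P,Q,\Psi_0$, their adjoints, $C_P$ and $C_Q$. The last two matrices have operator norm at most one, and the derivatives of $Z_n^{(N')}$ are bounded uniformly in $N$. The factor $\nabla[\cdots]$ in (\ref{finite}) is therefore at most $C\Lambda^C$ in modulus.

Finally, $\det(1+PP^\dagger/N)\geq1+\|P\|^2/N$ and $N'\geq N/2$, while $(1+s/N)^N$ increases with $N$ for $s\geq0$. For any $L$ and all $N\geq\max(L,3k^2)$ this gives
\[
W_N\leq e^{-\|\Psi_0\|^2}\Big(1+\frac{\|P\|^2}{L}\Big)^{-L/2}\Big(1+\frac{\|Q\|^2}{L}\Big)^{-L/2}\leq C_L\,\Lambda^{-L}.
\]
Choose $L$ large and sum (\ref{vol}) over dyadic shells. The region $\Lambda>R$ then contributes at most $C/R$ to the integral of the modulus, uniformly in $t$ and in large $N$. The same bound holds for the limiting integrand. On the region $\Lambda\leq R$, which has bounded measure, the integrand converges uniformly. This proves the absolute convergence of (\ref{main}) and the locally uniform convergence stated in the theorem.

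\end{document}
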